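\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\bits}{\{0,1\}}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\polylog}{\mathrm{polylog}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\tin}{\mathsf{in}}
\newcommand{\tout}{\mathsf{out}}
\newcommand{\Setup}{\mathsf{Setup}}
\newcommand{\Gen}{\mathsf{Gen}}
\newcommand{\Enc}{\mathsf{Enc}}
\newcommand{\Dec}{\mathsf{Dec}}
\newcommand{\Trace}{\mathsf{Trace}}
\newcommand{\oG}{\mathsf{G}}
\newcommand{\oK}{\mathsf{K}}
\newcommand{\oE}{\mathsf{E}}
\newcommand{\oD}{\mathsf{D}}
\newcommand{\oI}{\mathsf{I}}
\newcommand{\msk}{\mathit{msk}}
\newcommand{\mpk}{\mathit{mpk}}
\newcommand{\id}{\mathit{id}}
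\newcommand{\sk}{\mathit{sk}}

\title{Private Answers to Anchored Counting Queries, and a Black-Box Barrier for Compact, Perfectly Correct Traitor Tracing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ullman showed that one-way functions make it hard to answer $n^{2+o(1)}$ counting queries on $n$ rows with differential privacy. Every query in his attack contains a separate encryption for every row. We show that black-box attacks of this kind cannot be much cheaper.

Let each query make $t$ calls to an oracle on $w$-bit strings. Call a workload \emph{$(a,b)$-anchored} if the value of each query on each row is forced by $a$ oracle entries that depend only on the row, together with $b$ entries that depend only on the query. We give a private sanitizer that, for every oracle, answers $k$ adaptive anchored queries on $d$-bit rows to constant accuracy once
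$n\geq\tilde O\big(\sqrt{d+atw}\,(b\sqrt{tw}+\log k)\big)$.
It uses unbounded local computation and polynomially many oracle calls, and it is not told the anchors. For polylogarithmic $d,a,t,w$ it tolerates $b=n/\polylog\,n$. Ullman's attack has $b=n$.

It follows that one-way functions give no fully black-box construction of a compact, perfectly correct traitor-tracing scheme that is secure against pirates who see ciphertexts. The same holds for identity-based encryption used at a single security level. The previous random-oracle lower bound, due to Tang and Zhang, required user keys to be independent of the oracle. We allow oracle-dependent keys and arbitrarily adaptive decryption, but we do not treat schemes with decryption error.
\end{abstract}

\section{Introduction}

A database $D\in(\bits^d)^n$ holds the records of $n$ people, and a \emph{counting query} asks for the fraction of records that satisfy a given predicate. A \textbf{sanitizer} answers such queries approximately, subject to differential privacy~\cite{DMNS06}. Adding independent noise handles about $n^2$ queries. Algorithms that search through all $2^d$ possible records handle exponentially many~\cite{BLR08,HR10}. Ullman~\cite{Ull13} proved that, if one-way functions exist, polynomial-time sanitizers cannot go substantially beyond $n^2$.

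His proof follows Dwork et al.~\cite{DNRRV09} in using a \emph{traitor-tracing scheme}~\cite{CFN94}. The rows are decryption keys, the queries are ciphertexts, and accurate answers reveal which keys are present. The scheme encrypts one bit for each row, so writing a single query takes $n$ cryptographic operations. The theorem therefore says nothing about queries that are much cheaper than the database is large.

To reach such queries one would like a \textbf{compact} scheme, in which setup, generation of one key, encryption and decryption take time $\poly(\lambda,\log n)$ for security parameter $\lambda$. Compact traitor tracing is known from the learning with errors assumption~\cite{GKW18}. Does it follow from one-way functions, or from general public-key primitives? Tang and Zhang~\cite{TZ17} gave a negative answer for black-box constructions from one-way functions, provided that key generation never evaluates the function. That condition excludes natural designs, such as keys derived with a pseudorandom function or keys containing garbled circuits.

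We remove the condition for perfectly correct schemes, and extend the conclusion to identity-based encryption. Both results come from a new sanitizer.

\subsection{Our Results and Techniques}

A fully black-box hardness proof from one-way functions must defeat every sanitizer that makes polynomially many calls to a random oracle, whatever its running time~\cite{IR89}. We therefore count oracle calls and leave local computation free.

Queries may make $t$ adaptive calls to an oracle on $w$-bit strings. Informally, a workload is \emph{$(a,b)$-anchored} if each row $x_i$ has a set $A_i$ of $a$ oracle entries, each query $q$ has a set $B_q$ of $b$ entries, and $q(x_i)$ stays the same however the oracle is changed outside $A_i\cup B_q$. In a perfectly correct scheme, these are the entries read while generating the key and the ciphertext.

\begin{theorem}\label{thm:main1}
There is a differentially private interactive sanitizer, with unbounded local computation and polynomially many oracle calls, that for every oracle answers any $k$ adaptively chosen $(a,b)$-anchored queries to within $\pm.01$ with high probability, provided
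\[
n\geq\tilde O\Big(\sqrt{d+atw}\,\big(b\sqrt{tw}+\log k\big)\Big).
\]
\end{theorem}

The sanitizer knows $a$ and $b$ but not the anchors. Rows and queries may depend on the oracle, and the size of a query is unrestricted. When $d,a,t,w$ are polylogarithmic in $n$, the theorem allows $b=n/\polylog\,n$ for any polynomial $k$. Ullman's attack has these parameters with $b=n$, so in this regime the threshold is determined up to logarithmic factors.

Next consider a traitor-tracing scheme with $d$-bit keys. Suppose setup and the generation of one key make $a$ calls in total, encryption makes $b$, and decryption makes $t$. The scheme is \emph{perfectly correct} if decryption succeeds for every oracle and all coins.

\begin{theorem}\label{thm:main2}
In the random oracle model, every perfectly correct traitor-tracing scheme for $n$ users that is secure against pirates with $n-1$ or $n$ keys, polynomially many oracle calls and polynomially many sample ciphertexts satisfies
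\[
b\sqrt{tw\,(d+atw)}\geq\tilde\Omega(n).
\]
The same bound holds, with $w=O(\lambda)$, relative to an ideal identity-based encryption oracle with security parameter $\lambda$, provided $2^\lambda$ exceeds a fixed polynomial in the other parameters.
\end{theorem}

Thus one of $d,a,b,t,w$ is at least $n^{2/7-o(1)}$. Taking $n$ to be a large polynomial in $\lambda$ rules out compact schemes. If $d,a,t,w$ are all $n^{o(1)}$, then encryption makes $n^{1-o(1)}$ calls, essentially as many as encrypting separately to each user. The tracer may be secret, may have unlimited oracle access, and may read the code of the pirate decoder.

These theorems do not settle the whole question. They bound oracle calls, so they do not exclude short ciphertexts that take $n$ calls to produce. They also use perfect correctness in an essential way. We do not know whether negligible decryption error changes the answer.

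\paragraph{Why Known Sanitizers Make Too Many Calls}
Private multiplicative weights~\cite{HR10} keeps a distribution over candidate records. Predicting an answer is cheap: sample a few candidates and run the query on them. The expensive step is the update after a wrong prediction, which evaluates the query on all $2^d$ candidates.

One could read only the oracle entries used by many rows, and simulate the others at random. But when the rows depend on the oracle, the choice of which entries to read can be correlated with their values. The simulation need not then resemble the truth.

\paragraph{Our Approach}
We reward a candidate only when a small public set of entries \emph{forces} its value. This test needs no further calls, and it is sound however the set was chosen. The task is to find, privately, a set that forces the values of most real rows.

A row whose value is not yet forced can exhibit a hypothetical execution with the wrong output. That execution must contradict an anchor. The anchors of the query are common to all rows, so they appear in many rows' executions and a private histogram finds them. The anchors of a row are common to all queries, so they recur in that row's executions and the row can collect them on its own. We enlarge the candidates to include what a row collects. A random histogram threshold brings the dependence on $b$ down to linear.

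For public-key primitives, a hypothetical execution may also invent a secret key for a real public key. No feasible number of calls refutes all such inventions. We handle this by letting oracle \emph{outputs} serve as anchors too.

\subsection{Related Work}

The closest work is that of Tang and Zhang~\cite{TZ17}, who introduced the use of private query release to prove black-box lower bounds for traitor tracing. For oracle-independent keys they show $\ell_k\ell_c^2\geq\tilde\Omega(n)$, where $\ell_k$ and $\ell_c$ are the key and ciphertext lengths. Their bound concerns lengths and ours concerns calls, so neither implies the other. Black-box separations for predicate encryption appear in~\cite{KY09,GKLM12}.

Kowalczyk et al.~\cite{KMUZ16} obtained hardness for polynomial-size query families from obfuscation. Kowalczyk, Malkin, Ullman and Wichs~\cite{KMUW18} obtained hardness of one-shot release from one-way functions. Their pirate sees no ciphertexts before producing its decoder, so Theorem~\ref{thm:main2} does not apply to it.

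The observation that a wrong execution must conflict with a certificate goes back to Blum and Impagliazzo~\cite{BI87}. It is standard in attacks on perfectly correct protocols~\cite{BKSY11}. Running a simulated key against a patched oracle is also a known technique~\cite{BPRVW08}. Our contribution is a private way to find certificates that serve most of the database at once.

\section{Preliminaries}

\paragraph{Oracles and Counting Queries}
An \emph{oracle} is a function $\cO\colon\bits^w\to\bits^w$. Shorter strings are handled by padding and truncation. We write $\bot$ for $0^w$. There is a public set $L\subseteq\bits^w\setminus\{\bot\}$ of \emph{labels}, and we consider only oracles under which each label has at most one preimage. Labels are needed only in Section~\ref{sec:ibe}. With $L=\emptyset$, every oracle qualifies.

A \emph{query} $q$ is a deterministic program that takes $x\in\bits^d$, makes at most $t$ calls at distinct inputs whatever answers it receives, and outputs a bit. For $D=(x_1,\dots,x_n)$ we put $q^\cO(D)=\frac1n\sum_iq^\cO(x_i)$. A \emph{run} of $q$ on $x$ is the sequence of input--answer pairs $(u,v)$ arising from some choice of answers, which need not agree with $\cO$.

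\paragraph{Differentially Private Sanitizers}
Databases are \emph{adjacent} if one is obtained from the other by replacing a row. A sanitizer holds $D$ and receives up to $k$ queries, one at a time, from an adaptive analyst.

\begin{definition}[Differential Privacy~\cite{DMNS06}]
A sanitizer is \emph{$(\eps,\delta)$-differentially private} if, for every fixed oracle and analyst, its transcripts $T,T'$ on adjacent databases satisfy
$\Pr[T\in S]\leq e^\eps\Pr[T'\in S]+\delta$ for every event $S$.
\end{definition}

An algorithm is \emph{$\rho$-zCDP} if, for every $r>1$, the R\'enyi divergence of order $r$ between its outputs on adjacent databases is at most $r\rho$. We use the following known facts.

\begin{lemma}\label{lem:tools}
\begin{enumerate}
\item \textup{\cite{BS16}} Adding independent $\mathcal N(0,\sigma^2)$ noise to a vector of $\ell_2$-sensitivity $\Delta$ is $\Delta^2/(2\sigma^2)$-zCDP. An $(\eps_0,0)$-private algorithm is $\eps_0^2/2$-zCDP. A $\rho$-zCDP algorithm is $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-private.
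\item \textup{\cite{FZ21}} Suppose a sequence of zCDP algorithms, and their parameters, are chosen based on earlier outputs. If the parameters always sum to at most $\rho$, the composition is $\rho$-zCDP.
\item \textup{\cite[Section 3.6]{DR14}} The algorithm \textsf{AboveThreshold} receives up to $k'$ adaptively chosen functions of sensitivity $1/n$, and stops when it first \emph{fires}. It is $(\eps_0,0)$-private. With probability $1-\beta'$, the value on which it fires is at least its threshold minus $8\ln(2k'/\beta')/(\eps_0n)$, and every value it passes is at most the threshold plus this amount.
\end{enumerate}
\end{lemma}

\section{Anchored Queries}

A \emph{token} is a symbol $\tin(u)$ with $u\in\bits^w$, or $\tout(v)$ with $v\in L$. A pair $(u,v)$ \emph{touches} $\tin(u)$, and it also touches $\tout(v)$ if $v\in L$. The pair is \emph{true} if $v=\cO(u)$, and is a \emph{lie} otherwise.

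\begin{definition}[Anchored Queries]\label{def:anchored}
Fix $\cO$ and $D$. A set of queries is \emph{$(a,b)$-anchored} if there are sets $A_1,\dots,A_n$ of at most $a$ tokens each, and for each query $q$ a set $B_q$ of at most $b$ tokens, such that the following holds for all $i$ and $q$. Every run of $q$ on $x_i$ in which no lie touches $A_i\cup B_q$ outputs $q^\cO(x_i)$.

An analyst is $(a,b)$-anchored if the set of queries it might ask is.
\end{definition}

\paragraph{Remarks About the Definition}
\begin{itemize}
\item Queries that make no calls are always anchored. By~\cite{Ull13}, if one-way functions exist, the running time in Theorem~\ref{thm:main1} cannot be made polynomial.
\item Instantiate Ullman's attack by encrypting a bit $\mu$ under key $s$ as $(r,\cO(s,r)_1\oplus\mu)$, where $s$ and $r$ are random strings of length $\log^2n$. His reduction uses the sanitizer as a black box, so for a random oracle it defeats all sanitizers that make $\poly(n)$ calls. The workload is $(0,n)$-anchored, with $t=1$ and $d,w=O(\log^2n)$. This is the tightness claimed in the introduction.
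\end{itemize}

\section{A Sanitizer for Anchored Queries}

The following is the full version of Theorem~\ref{thm:main1}. Here $\tilde O$ hides powers of $\log(dwtab/\alpha\beta\delta)$.

\begin{theorem}\label{thm:san}
Let $d,w,t,a,b,k\geq1$, let $\alpha,\beta,\delta\in(0,1/3)$ and $\eps\in(0,1]$, and suppose
\[
n\geq\tilde O\left(\frac{\sqrt{d+atw}\,\big(b\sqrt{tw}+\log k\big)}{\eps\alpha^3}\right).
\]
There is an $(\eps,\delta)$-differentially private sanitizer making $\poly(n,k,d,w,t,a,b,1/\alpha,\log(1/\beta))$ oracle calls with the following property. For every oracle, database and $(a,b)$-anchored analyst, with probability at least $1-\beta$ all $k$ answers have error at most $\alpha$.
\end{theorem}

\subsection{A Simple Case}

Suppose first that there are no labels and that each $A_i$ is empty. After a wrong prediction on $q$, start with an empty public table of oracle entries. Every row whose value is not forced by the table picks a run that agrees with the table and has the wrong output. This run reads an entry of $B_q$ that is missing from the table.

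If a constant fraction of rows are in this position, some missing entry of $B_q$ is read by an $\Omega(1/b)$ fraction of rows. We privately list all entries that popular and add their true values to the table. After at most $b$ rounds, most rows are forced.

In general the wrong run may contradict $A_i$ and avoid $B_q$. Each row will therefore keep a table of its own.

\subsection{Notes and Forcing}

A \emph{note} is a set of tokens together with a set of pairs $(u,v)$ with distinct inputs. We call these pairs its \emph{facts}. A note is \emph{truthful} if all its facts are true and it has a fact with input $u$ whenever it contains $\tin(u)$.

For a record $x$ and a note $N$, the program $q[x,N]$ simulates $q$ on $x$ and answers each call $u$ as follows.
\begin{itemize}
\item If $N$ has a fact $(u,v)$, it answers $v$ without calling the oracle.
\item Otherwise it calls the oracle at $u$ and receives some $v$. It answers $\bot$ if $\tout(v)\in N$, and answers $v$ if not.
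\end{itemize}
So every \emph{outer} run of $q[x,N]$ induces an \emph{inner} run of $q$ on $x$, with the same output.

An outer run \emph{complies} with a note $C$ if it has the following property: whenever $(u,v)$ is in the run, and either $C$ has a fact with input $u$ or $\tout(v)\in C$, the pair $(u,v)$ is a fact of $C$. We say that $C$ \emph{forces} $(x,N)$ to $z$ if every complying outer run of $q[x,N]$ outputs $z$. Forcing can be decided without oracle calls.

\begin{lemma}[A Wrong Run Contains a New Anchor]\label{lem:new}
Let $N$ and $C$ be truthful, and suppose that $N$ contains every fact $(u,v)$ of $C$ with $\tout(v)\in N$. Suppose an outer run of $q[x_i,N]$ complies with $C$ and does not output $q^\cO(x_i)$. Then its inner run touches a token of $A_i\cup B_q$ that lies in neither $N$ nor $C$.
\end{lemma}
\begin{proof}
By Definition~\ref{def:anchored}, the inner run has a lie $(u,v)$ touching $A_i\cup B_q$. The note $N$ has no fact with input $u$, since its facts are true.

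Nor does $C$ have one. If it did, the outer answer would be $\cO(u)$ by compliance. That answer is replaced by $\bot$ only if $\tout(\cO(u))\in N$, and in that case the fact would be in $N$. Hence $\tin(u)$ is in neither note.

If $v$ is a label, then $v\neq\bot$, so $v$ was the outer answer and $\tout(v)\notin N$. Since $(u,v)$ is not a fact of $C$, compliance gives $\tout(v)\notin C$. So no token touched by $(u,v)$ is in either note.
\end{proof}

\subsection{The Sanitizer}

Let $\eta=1/\lceil8/\alpha\rceil$ and $P=44at/\eta$. Let $M$ be the least positive integer with
\[
M\geq\ln(5/\beta)\qquad\text{and}\qquad M\geq\frac2{\eta^2}\big(d+2P(2w+2+\log_2M)\big).
\]
Thus $M=\tilde O((d+atw)/\alpha^3)$, and $M$ does not depend on $k$. Set
\begin{gather*}
R=\frac{22Mb}{\eta},\qquad K=\Big\lceil\frac{Mb}a\Big\rceil,\qquad \gamma=\frac{\eta}{4b},\qquad J=\frac{6tR}{\gamma},\\
\Gamma^2=18\ln\frac{10R\,2^{w+2}}{\beta},\qquad
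h=\Big\lceil\frac J{\eta^2}\ln\frac{15tJ(k+M)}{\eta\beta}\Big\rceil,\qquad
\eps_0=\frac{8}{\eta n}\ln\frac{20kM}{\beta}.
\end{gather*}

A \emph{candidate} $e$ consists of a record in $\bits^d$ and a note with at most $2P$ tokens and facts in total, each carrying a timestamp in $[M]$. Write $e_m$ for the record together with the part of the note whose timestamps are at most $m$. The set $\cE$ of candidates has size at most $2^d(1+M2^{2w+1})^{2P}$, so
\begin{equation}\label{eq:size}
\ln|\cE|\leq\eta^2M/2.
\end{equation}

The sanitizer keeps a distribution $\nu$ on $\cE$, initially uniform, and an index $m$, initially $1$. Each row has a secret note $N_i$, initially empty, and a counter for each token, initially zero. These notes and counters persist across queries. An instance of \textsf{AboveThreshold} runs with threshold $7\eta$ and parameter $\eps_0$. After an abort, all answers are $0$.

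\paragraph{Algorithm 1: Answering a query $q$}
\begin{enumerate}
\item Draw $h$ candidates $e$ from $\nu$ and run each $q[e_m]$ with the true oracle. Let $p$ be the mean output and let $\Lambda$ be the set of true pairs seen.
\item Submit $q^\cO(D)-p$ and then $p-q^\cO(D)$ to \textsf{AboveThreshold}. If it fires on neither, answer $p$.
\item Otherwise perform an \emph{update}. Let $z=1$ if it fired on the first function and $z=0$ if on the second. Obtain a note $C$ from Algorithm 2. Let $\phi_m(e)$ be $1$ if $C$ forces $e_m$ to $z$, and $0$ otherwise. Multiply each $\nu(e)$ by $\exp(\eta\phi_m(e))$ and normalize.
\item Increase $m$, aborting if $m>M$. Restart \textsf{AboveThreshold} and return to Step 1.
\end{enumerate}

\paragraph{Algorithm 2: Finding a note that forces most rows}
Start with $C$ empty and repeat the following \emph{round}. Abort instead of starting an $(R+1)$-st round, counting over all updates.
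\begin{enumerate}
\item[(a)] For each $i$, copy into $N_i$ every fact $(u,v)$ of $C$ with $\tout(v)\in N_i$.
\item[(b)] Call row $i$ \emph{open} if $C$ does not force $(x_i,N_i)$ to $q^\cO(x_i)$. For an open row, take the lexicographically first complying outer run with the wrong output. Let $S_i$ be the set of tokens that its inner run touches and that lie in neither $N_i$ nor $C$. For other rows let $S_i=\emptyset$.
\item[(c)] Add $\mathcal N(0,\eta^2/\Gamma^2)$ noise to the fraction of open rows. If the result is at most $2\eta$, return $C$.
\item[(d)] Draw $\theta$ uniformly from $[\gamma,1]$. Abort if the sum of $\theta^{-2}$ over all draws so far, in all updates, exceeds $2R/\gamma$.
\item[(e)] For each token $\tau$, add independent $\mathcal N(0,\theta^2/\Gamma^2)$ noise to $f_\tau=|\{i:\tau\in S_i\}|/n$. Select the tokens whose result is at least $2\theta/3$, aborting if there are more than $6t/\gamma$. Add them to $C$. With each selected $\tin(u)$, add the fact $(u,\cO(u))$. With each selected $\tout(v)$, add the pair $(u,v)\in\Lambda$ if there is one.
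\item[(f)] Each row $i$ increments its counters for the tokens in $S_i$. When a counter reaches $K$, the token is added to $N_i$. If that token is $\tin(u)$, the fact $(u,\cO(u))$ is added too.
\end{enumerate}

The notes $C$ and $N_i$ are always truthful, and $C$ has at most $J$ tokens. Since $|S_i|\leq2t$, the note $N_i$ never has more than $2tR/K\leq P$ tokens. Each token accounts for at most one fact, because a label has at most one preimage. So $N_i$ has at most $2P$ tokens and facts. The bound on the number of oracle calls is immediate.

\subsection{Proof of Theorem~\ref{thm:san}}

\begin{claim}
The sanitizer is $(\eps,\delta)$-differentially private, whether or not the analyst is anchored.
\end{claim}
\begin{proof}
Enlarge the transcript to include the sampled candidates, the outcomes of \textsf{AboveThreshold}, the values $\theta$, and the noisy values in (c) and (e). The oracle and this transcript determine $\nu$, $m$, $\Lambda$, $C$ and all aborts. Together with $x_i$, they determine $N_i$, the counters of row $i$, and $S_i$.

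Given the past transcript, replacing one row therefore changes only that row's contribution. The fraction in (c) has sensitivity $1/n$, and the vector $(f_\tau)$ has $\ell_2$-sensitivity at most $2\sqrt t/n$. By Lemma~\ref{lem:tools}, the transcript is $\rho$-zCDP for
\[
\rho=\frac{M\eps_0^2}2+\frac{R\Gamma^2}{2\eta^2n^2}+\frac{2t\Gamma^2}{n^2}\cdot\frac{2R}\gamma
=O\left(\frac{M}{\eta^2n^2}\Big(\ln^2\frac{kM}\beta+\frac{b\Gamma^2}\eta+tb^2\Gamma^2\Big)\right).
\]
Since $\Gamma^2=\tilde O(w)$, the assumption on $n$ makes $\rho\leq\eps^2/(9\ln(1/\delta))$, which suffices.
\end{proof}

Now let the analyst be anchored, and fix its sets $A_i$ and $B_q$. A round that reaches (d) is a \emph{query round} if $S_i\cap B_q\neq\emptyset$ for at least $\eta n/2$ rows, and a \emph{row round} otherwise. The \emph{yield} of a query round is $Y=|\{\tau\in B_q:f_\tau\geq\theta\}|$.

\begin{claim}\label{clm:good}
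With probability at least $1-\beta$, all of the following hold.
\begin{enumerate}
\item[(G1)] \textsf{AboveThreshold} fires only on values at least $6\eta$ and passes only values at most $8\eta$.
\item[(G2)] In each execution of Step 1, $p$ is within $\eta$ of $\mathbb E_{e\sim\nu}\,q^\cO[e_m]$. Also, $\Lambda$ contains $(u,\cO(u))$ for every $u$ at which $q^\cO[e_m]$ calls the oracle with probability at least $\eta/J$ over $e\sim\nu$.
\item[(G3)] Every noise value has magnitude at most $\eta$ in (c), and at most $\theta/3$ in (e).
\item[(G4)] Step (d) never aborts.
\item[(G5)] If there are at least $16Mb/\eta$ query rounds, their total yield exceeds $Mb$.
\end{enumerate}
\end{claim}
\begin{proof}
We show that each fails with probability at most $\beta/5$. For (G1), apply Lemma~\ref{lem:tools} to each of at most $M$ instances, with $k'=2k$ and $\beta'=\beta/(5M)$.

For (G2), Step 1 is executed at most $k+M$ times. At most $tJ/\eta$ inputs are called with probability at least $\eta/J$. So one execution fails with probability at most
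\[
2e^{-2h\eta^2}+(tJ/\eta)e^{-h\eta/J}\leq\frac{\beta}{5(k+M)}.
\]

For (G3), there are at most $R\,2^{w+2}$ noise values, and each is too large with probability at most $2e^{-\Gamma^2/18}$.

For (G4), the variables $\gamma^2\theta^{-2}$ are independent, lie in $[0,1]$, and have mean $\gamma$. A sum of $R$ of them exceeds $2R\gamma$ with probability at most $e^{-R\gamma/3}\leq e^{-M}$.

For (G5), in a query round we have $\sum_{\tau\in B_q}f_\tau\geq\eta/2$, and $\theta$ is drawn after the $f_\tau$ are fixed. Conditioned on the past,
\[
\mathbb E[Y]\geq\sum_{\tau\in B_q}(f_\tau-\gamma)\geq\eta/2-b\gamma=\eta/4.
\]
The variables $Y/b$ lie in $[0,1]$ and have conditional means at least $\eta/(4b)$. Over $16Mb/\eta$ query rounds these means total at least $4M$. By the Chernoff bound for adapted sequences, the probability that this many rounds occur with $\sum Y/b\leq M$ is at most $e^{-9M/8}$.
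\end{proof}

Assume (G1)--(G5) from now on. By (G3), Step (e) selects every token with $f_\tau\geq\theta$ and no token with $f_\tau<\theta/3$. Since $\sum_\tau f_\tau\leq2t$, it does not abort.

\begin{claim}
There are fewer than $R$ rounds.
\end{claim}
\begin{proof}
A token counted in the yield is added to $C$, and then appears in no $S_i$ for the rest of that update. So the total yield is at most $Mb$. By (G5), there are fewer than $16Mb/\eta$ query rounds.

In a row round, (G3) shows that at least $\eta n$ rows are open. Step (a) ensures that Lemma~\ref{lem:new} applies to each of them. Hence at least $\eta n/2$ rows increment a counter for a token in their own set $A_i$. A row does this at most $aK$ times, because a token that has entered $N_i$ never returns to $S_i$. So there are at most $2aK/\eta\leq4Mb/\eta$ row rounds.

At most $M$ rounds return at (c). The total is less than $21Mb/\eta$.
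\end{proof}

For each row, let $e^{(i)}$ be the candidate consisting of $x_i$ and the final note $N_i$, with each token and fact stamped by the update in which it was added. Then $e^{(i)}_m$ equals $(x_i,N_i)$ at the moment Algorithm 2 returns in update $m$.

\begin{claim}\label{clm:gain}
In every update, $\frac1n\sum_i\phi_m(e^{(i)})\geq\mathbb E_{e\sim\nu}\,\phi_m(e)+\eta$, where $\nu$ is the distribution before the update.
\end{claim}
\begin{proof}
Let $s$ be the fraction of rows with $q^\cO(x_i)=z$, and let $s'=\Pr_{e\sim\nu}[q^\cO[e_m]=z]$. By (G1) and (G2), $s\geq s'+5\eta$. When Algorithm 2 returns, at most $3\eta n$ rows are open. So the left side is at least $s-3\eta$.

Next consider the outer run of $q[e_m]$ on the true oracle, for $e\sim\nu$. Since $C$ is truthful, this run can fail to comply only by calling an input $u$ such that $\tout(\cO(u))\in C$ and $(u,\cO(u))\notin\Lambda$. There are at most $J$ such inputs, and by (G2) each is called with probability less than $\eta/J$. If the run complies and $\phi_m(e)=1$, its output is $z$. Thus $\mathbb E_\nu\,\phi_m\leq s'+\eta\leq s-4\eta$.
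\end{proof}

To finish, consider the potential $\frac1n\sum_i\ln\nu(e^{(i)})$. It starts at $-\ln|\cE|$ and is never positive. Hoeffding's lemma gives $\ln\mathbb E_\nu\exp(\eta\phi_m)\leq\eta\,\mathbb E_\nu\phi_m+\eta^2/8$. By Claim~\ref{clm:gain}, each update therefore raises the potential by at least $7\eta^2/8$. By~\eqref{eq:size} there are at most $4M/7$ updates, so Step 4 does not abort.

Every query is thus answered in Step 2, and by (G1) the error is at most $8\eta\leq\alpha$. This proves Theorem~\ref{thm:san}.\qed

\section{Attacking Traitor-Tracing Schemes}

\subsection{Traitor-Tracing Schemes}

A scheme for $n\geq4$ users consists of five oracle algorithms. $\Setup$ outputs a master key. From the master key, $\Gen$ produces a key $x_i\in\bits^d$ for user $i$, and $\Enc$ encrypts a bit. The deterministic algorithm $\Dec$ takes a user key and a ciphertext. Finally, $\Trace$ takes the master key and the description of a decoder, and may output a user.

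Public parameters can be attached to each ciphertext, since ciphertext length is unrestricted. We assume that $\Setup$ and one run of $\Gen$ together make at most $a$ calls, $\Enc$ at most $b$, and $\Dec$ at most $t$, where $a,b,t\geq1$.

A \emph{pirate} receives the keys of a set $S$ of users, may request encryptions of bits, and outputs a decoder. The decoder is \emph{useful} if it decrypts a fresh encryption of a random bit with probability at least $0.9$. We ask for very little security, which strengthens the lower bound.

\begin{definition}[Security]\label{def:secure}
A scheme is \emph{secure} against a class of pirates if, for each pirate in the class and each $S$ with $|S|\geq n-1$,
\begin{enumerate}
\item with probability at most $1/4$, the decoder is useful and $\Trace$ outputs nobody; and
\item with probability at most $1/(20n)$, $\Trace$ outputs a user outside $S$.
\end{enumerate}
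The probabilities are over the oracle and all coins.
\end{definition}

\subsection{Random Oracles}\label{sec:rom}

We run the sanitizer on the keys, with ciphertexts as queries, until it stops making mistakes. Its distribution over candidates is then a decoder that was computed privately.

\begin{proof}[Proof of Theorem~\ref{thm:main2} for random oracles]
Take $L=\emptyset$. For a ciphertext $c$, define the query $q_c(x)=\Dec(x,c)$. Let $A_i$ consist of the tokens $\tin(u)$ for the calls made by $\Setup$ and by $\Gen$ for user $i$. Let $B_{q_c}$ consist of those for the calls made in producing $c$.

Suppose that no lie in a run of $q_c$ on $x_i$ touches these sets. Some oracle then agrees with the run and also with all of those calls. On that oracle, the same coins produce the same $x_i$ and $c$. By perfect correctness, the run outputs the encrypted bit. So the queries are $(a,b)$-anchored.

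Set $\alpha=1/100$, $\eps=1$, and $\beta=\delta=1/(4n)$. Let $\ell=\lceil50\ln(M/\beta)\rceil$ and $k=M(\ell+1)$. If the inequality in Theorem~\ref{thm:main2} fails, then Theorem~\ref{thm:san} applies with these parameters.

The pirate forms a database from its keys, putting $0^d$ in place of a missing key. It submits $q_c$ for fresh encryptions $c$ of random bits. It stops when $\ell$ consecutive queries cause no update, or after $k$ queries. It then draws $\lceil200\ln(1/\beta)\rceil$ candidates from $\nu$. On input $c$, its decoder picks one of these candidates $e$ at random and outputs $q_c^\cO[e_m]$.

Suppose $S=[n]$. Call a state $(\nu,m)$ \emph{poor} if, with probability more than $1/50$ over a fresh ciphertext, more than $0.02$ of the weight of $\nu$ decrypts it wrongly. Under (G1) and (G2), any such ciphertext causes an update, because $9\eta<0.02$. There are at most $M$ states. The probability that some poor state meets $\ell$ fresh ciphertexts, none of this kind, is at most $Me^{-\ell/50}\leq\beta$. Under (G1)--(G5) there are fewer than $M$ updates, so $\ell$ consecutive queries without an update do occur.

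Except with probability $2\beta$, the final state is therefore not poor, and a random candidate errs with probability at most $0.04$. By Hoeffding's inequality, the decoder is useful except with probability $3\beta$ in total. The first security condition now shows that $\Trace$ outputs a user with probability at least $1/2$. So some user $i$ is output with probability at least $1/(2n)$.

The decoder is computed from the enlarged transcript of the sanitizer. It is therefore $(1,1/(4n))$-differentially private for each fixed oracle and master key. For $S=[n]\setminus\{i\}$, it follows that $\Trace$ outputs $i$ with probability at least
\[
e^{-1}\Big(\frac1{2n}-\frac1{4n}\Big)>\frac1{20n}.
\]
This contradicts the second security condition.
\end{proof}

\subsection{Identity-Based Encryption}\label{sec:ibe}

Fix $\lambda$. Master secrets $\msk$, identities $\id$ and plaintexts $y$ have $\lambda$ bits. Public keys $\mpk$ have $3\lambda$ bits. Secret keys $\sk$ and cryptograms $c$ have $7\lambda$ bits. A \emph{name} is a pair $N=(\mpk,\id)$. An \emph{implementation} is a tuple of functions $(\oG,\oK,\oE,\oD)$ satisfying
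\[
\oD\big(\oK(\msk,\id),\ \oE((\oG(\msk),\id),y)\big)=y\qquad\text{for all }\msk,\id,y.
\]
Reading $y$ as a message bit followed by coins gives a perfectly correct identity-based encryption scheme. We consider traitor-tracing schemes that call these four functions, and that are perfectly correct and obey their bounds on calls for every implementation.

In the \emph{ideal oracle}, $\oG$, $\oK$ and $\oE$ are random injections. An extra function $\oI$ maps $\oK(\msk,\id)$ to $(\oG(\msk),\id)$, and maps other strings to $\bot$. Finally, $\oD(\sk,c)=y$ if $c=\oE(\oI(\sk),y)$, and $\oD(\sk,c)=\bot$ if there is no such $y$. Oracles of this kind are standard~\cite{GKLM12}. The resulting encryption is secure against polynomially many calls, since an attacker learns nothing about the message unless it guesses the master secret, the challenge identity's key, or the encryption coins.

We tag strings by their type and combine the five functions into one oracle with $w=O(\lambda)$. The labels are the public keys, secret keys, cryptograms and names. Each has at most one preimage. Our goal is to rewrite $\Dec$ so that it becomes anchored.

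\paragraph{Violations}
A \emph{violation} in a set of facts is a subset of one of these forms:
\begin{enumerate}
\item[(V1)] $\oG(\msk)=\mpk$, \ $\oK(\msk,\id)=\sk$, \ $\oI(\sk)=N'$, where $N'\neq(\mpk,\id)$;
\item[(V2)] $\oI(\sk)=N$, \ $\oE(N,y)=c$, \ $\oD(\sk,c)=y'$, where $y'\neq y$;
\item[(V3)] two $\oK$-facts, or two $\oE$-facts, with different inputs and the same output.
\end{enumerate}
Here $N'$ and $y'$ may be $\bot$. True facts contain no violation.

A set of well-typed facts with distinct inputs is \emph{coherent} if it has no violation, it has a fact for $\oG(\msk)$ whenever it has one for $\oK(\msk,\cdot)$, and it has a fact for $\oI(\sk)$ whenever it has one for $\oD(\sk,\cdot)$.

\begin{lemma}\label{lem:extend}
The $\oG$-, $\oK$-, $\oE$- and $\oD$-facts of a coherent set $F$ with $|F|\leq2^\lambda$ extend to an implementation.
\end{lemma}
\begin{proof}
Complete $\oG$, $\oK$ and $\oE$ with distinct strings that occur nowhere in $F$. The chosen lengths leave enough room. Since $\oE$ is injective, the correctness equation prescribes at most one value for each $\oD(\sk,c)$.

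Suppose it prescribes $y$ at an input where $F$ has a $\oD$-fact. Then $\sk$ and $c$ occur in $F$, so the $\oK$- and $\oE$-facts producing them lie in $F$. By coherence, so do the corresponding $\oG$- and $\oI$-facts. The absence of (V1) and (V2) shows that the $\oD$-fact has value $y$. Set the remaining values of $\oD$ to $\bot$.
\end{proof}

\paragraph{The Rewritten Decryption}
Fix a list of $2t+1$ distinct \emph{spare} strings of each of three types: public keys, secret keys and cryptograms. The algorithm $\Dec^*$ simulates $\Dec$, answering its calls from a table $\Theta$. Before handling $\oK(\msk,\cdot)$ it handles $\oG(\msk)$, and before $\oD(\sk,\cdot)$ it handles $\oI(\sk)$.

To handle an input that is not yet in $\Theta$, it calls the oracle. It records the answer if that answer is well typed and creates no violation in $\Theta$. Otherwise it records a \emph{substitute}:
\begin{itemize}
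\item for $\oG$, $\oK$ or $\oE$, a spare that does not yet occur in $\Theta$;
\item for $\oI$ or $\oD$, the value needed to avoid (V1) or (V2), or $\bot$ if no value is needed.
\end{itemize}
The needed value is unique because (V3) is absent. A new $\oG$-fact cannot complete (V1), and a new $\oI$-fact cannot complete (V2), because of the order in which calls are handled. So $\Theta$ stays coherent, and $\Dec^*$ makes at most $2t$ calls. On true answers it makes no substitutions and agrees with $\Dec$.

\paragraph{The Anchors}
Given a list of true calls, \emph{mark} every label that occurs in them. Then close under these rules:
\begin{itemize}
\item if $\oE(N,y)$ is marked, mark $N$;
\item if $\sk$ is marked and $\oI(\sk)\neq\bot$, mark $\oI(\sk)$;
\item if $N=(\mpk,\id)$ is marked, mark $\mpk$, and mark the $\sk$ with $\oI(\sk)=N$ if there is one.
\end{itemize}
The \emph{anchors} of the list are the tokens $\tout(v)$ for marked $v$, and the tokens $\tin(u)$ for the following inputs $u$:
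\begin{itemize}
\item the listed inputs, and the true preimages of marked labels;
\item the input of $\oI$ at each marked $\sk$;
\item the input of $\oD$ at $(\sk,c)$, whenever $c=\oE(\oI(\sk),y)$ is marked.
\end{itemize}
Each call contributes $O(1)$ marks and anchors, and the anchors of a union of lists are the union of their anchors. Let $A_i$ be the anchors of the calls that generate the master key and user $i$'s key. Let $B$ be the anchors of the calls in one encryption. Then $|A_i|=O(a)$ and $|B|=O(b)$.

\begin{lemma}\label{lem:ibe}
Suppose these calls mark no spare. Then every run of $\Dec^*$ on this key and ciphertext in which no lie touches $A_i\cup B$ outputs the encrypted bit.
\end{lemma}
\begin{proof}
Let $\Phi$ be the set of true facts that touch an anchor. By construction $\Phi$ is coherent, the input of each of its facts is an anchor, and every label occurring in it is marked. We maintain the invariant that \emph{every fact of $\Theta$ that touches an anchor is true}.

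We first show that the invariant makes $\Theta\cup\Phi$ coherent. The two sets agree on common inputs, so it suffices to exclude violations.

In (V3), one fact must lie in $\Phi$. The common output is then marked, so both facts are true, which is impossible.

In (V1), if the $\oK$- and $\oI$-facts both lie in $\Theta$, then so does the $\oG$-fact, contradicting the coherence of $\Theta$. Otherwise $\sk$ is marked, so the $\oK$- and $\oI$-facts are true. The true value $\oG(\msk)$ is then marked, so the input of the $\oG$-fact is an anchor. All three facts are thus true, which is impossible.

In (V2), if the $\oE$- and $\oD$-facts both lie in $\Theta$, then so does the $\oI$-fact, again a contradiction. Otherwise $c$ is marked, so the $\oE$-fact is true and $N$ is marked. The $\oI$-fact is then true, and so the input of the $\oD$-fact is an anchor. Once more all three facts are true.

Now consider the next call of $\Dec^*$. If the pair it receives touches an anchor, the pair is true and lies in $\Phi$. It creates no violation and is recorded. If the pair touches no anchor, the invariant can fail only if a substitute is a marked label. Spares are unmarked. The only other possibility is a name $(\mpk,\id)$ substituted for $\oI(\sk)$, where $\Theta$ contains $\oG(\msk)=\mpk$ and $\oK(\msk,\id)=\sk$.

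Suppose that name is marked. Then $\mpk$ is marked, so the $\oG$-fact is true. The true secret key of the name is marked, so the input of the $\oK$-fact is an anchor and that fact is true too. Hence $\sk$ is marked and the current input is an anchor, a contradiction. This establishes the invariant.

At the end of the run, Lemma~\ref{lem:extend} extends $\Theta\cup\Phi$ to an implementation. On it, the original coins produce the same key and ciphertext, and $\Dec$ receives the answers in $\Theta$. Perfect correctness completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main2} for identity-based encryption]
Use the pirate of Section~\ref{sec:rom}, with $\Dec^*$ in place of $\Dec$ and with uniformly random distinct spares. The $n$ keys and $k$ sample ciphertexts are independent of the spares, and they mark $O(na+kb)$ labels. So a spare is marked with probability $O(t(na+kb)/2^{3\lambda})\leq\beta$.

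Otherwise, Lemma~\ref{lem:ibe} shows that the queries are $(O(a),O(b))$-anchored. The decoder is therefore useful with probability at least $1-4\beta\geq3/4$, and $\Trace$ again outputs a user with probability at least $1/2$. Privacy holds for every choice of spares, so the same contradiction follows.
\end{proof}

\end{document}
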